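# A Residual Bound of Optimal Order for Doubly Stochastic Inverse Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares methods for the doubly stochastic inverse eigenvalue problem stop when a real $n\times n$ matrix with the prescribed spectrum is within $\varepsilon$ of a doubly stochastic matrix. We ask what this proves about the prescribed list. The eigenvalues of the doubly stochastic matrix can be wrong by an amount of order $\varepsilon^{1/(n-1)}$. Nevertheless, if the list contains 1, it becomes exactly solvable once its other members are divided by $1+7.5n\varepsilon$, and a solution can be constructed in $O(n^3)$ operations in exact arithmetic. No irreducibility, spectral gap, or diagonalizability is assumed. The bound holds in the spectral and Frobenius norms, and the order $n$ is optimal in both. As a bound on the distance to the nearest solvable list, it has optimal order in the spectral norm, and is optimal up to a factor $O(\log^3 n)$ in the Frobenius norm. For stochastic matrices and the Frobenius norm, the optimal order is $\sqrt n$.

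**Key words.** inverse eigenvalue problem, doubly stochastic matrix, residual bound, deflation, eigenvalue perturbation

**AMS subject classifications.** 65F18, 15A18, 15A42, 15B51

## 1. Introduction

A square matrix with nonnegative entries is stochastic if its rows sum to one, and doubly stochastic if its columns do so as well. Doubly stochastic matrices are the transition matrices of the Markov chains that preserve the uniform distribution. By a *list* we always mean a self-conjugate multiset $\sigma=\{1,\lambda_2,\dots,\lambda_n\}$ with $n\ge2$. The doubly stochastic inverse eigenvalue problem (DSIEP) asks for a doubly stochastic matrix with spectrum $\sigma$. We call $\sigma$ *solvable* if there is one.

The study of solvable lists goes back to Perfect and Mirsky [6], and no practical criterion is known for general $n$. Yao, Bai, Zhao, and Ching [13] treat the problem numerically. They apply a Riemannian conjugate gradient method to $\frac12\|H\|_F^2$, where

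$$H(Z,Q,U)=\big(Z\odot Z-Q(\Lambda+U)Q^T,\ (Z\odot Z)^T\mathbf 1-\mathbf 1\big).\tag{1.1}$$

Here $\odot$ is the entrywise product, $\mathbf 1$ is the vector of ones, $Z$ has rows of unit length, and $Q$ is orthogonal. The matrix $\Lambda$ is the real normal block diagonal matrix with spectrum $\sigma$, and $U$ is strictly block upper triangular. Their experiments reach $n=3000$ and stop when $\|H\|_F\le10^{-12}$. Related models appear in [8, 12, 14]. Such a stopping rule leads to the following question.

**Question.** *If the residual is small but not zero, how close is the prescribed list to a solvable one?*

General perturbation theory gives almost no information. Two bounded matrices at distance $\varepsilon$ have spectra at distance $O(\varepsilon^{1/n})$ [1], and $(10^{-12})^{1/3000}>0.99$. This loss does occur. Example 6.1 gives a point with $n=100$ that passes the stopping test although 99 eigenvalues of $Z\odot Z$ are wrong by more than $0.38$.

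Linear bounds are known in special situations. For symmetric matrices, Weyl's inequality answers the question. Near a fixed irreducible doubly stochastic matrix, one can split off the Perron eigenvalue by invariant subspace perturbation theory [9, Chapter V]. The resulting estimates involve the reciprocal of a separation that vanishes at reducible matrices. Davies and Simon [3] and Mehta and Schulman [5] obtained bounds that are linear in $n$ and free of condition numbers, but these locate a single eigenvalue near the unit circle. We know of no earlier uniform linear bound for a whole nonsymmetric spectrum.

In this paper we prove such a bound by correcting the computed matrix. For $t\ge0$, put

$$\sigma_t:=\Big\{1,\frac{\lambda_2}{1+t},\dots,\frac{\lambda_n}{1+t}\Big\}.$$

From any point $(Z,Q,U)$ we construct a doubly stochastic matrix whose spectrum is exactly $\sigma_t$, with

$$t\le15\,n\,\|H(Z,Q,U)\|_F .$$

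No eigenvalue moves by more than $t$. For $n=3000$ and residual $10^{-12}$, this gives $t\le4.5\times10^{-8}$. Shrinking a spectrum by averaging with the flat matrix is a standard device (see [2, 7]), but it needs a matrix with exact row and column sums. The new step produces such a matrix without changing any eigenvalue, at a cost of an absolute constant times the residual. We also show that the order $n$ cannot be improved, and that it becomes $\sqrt n$ when the column sums are left free.

Our notation is as follows. All matrices are real, and $\mathcal Z$ is the set of $n\times n$ doubly stochastic matrices. We write $\mathbf e_j$ for the coordinate vectors and $J:=\mathbf 1\mathbf 1^T/n$. The size of $\mathbf 1$ is determined by the context. The symbols $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$ denote the spectral (or Euclidean), Frobenius, and maximum row sum norms. Finally, $N_k$ is the $k\times k$ matrix with ones on the superdiagonal and zeros elsewhere, and $\Gamma_k$ is the permutation matrix of a $k$-cycle.

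Section 2 collects standard facts. Section 3 describes the construction, and section 4 proves the error bounds. Stochastic matrices and prescribed entries are treated in section 5. Section 6 contains the lower bounds, and section 7 lists what remains open.

## 2. Preliminaries

We use three known facts. First, every $C\in\mathcal Z$ satisfies $\|C\|_2\le1$, and hence

$$\|C-J\|_2=\|C(I-J)\|_2\le1 .\tag{2.1}$$

Second, a projection other than $0$ and $I$ has the same spectral norm as its complement [10]. Thus, if $y^Tx\neq0$,

$$\Big\|I-\frac{xy^T}{y^Tx}\Big\|_2=\frac{\|x\|_2\|y\|_2}{|y^Tx|}.\tag{2.2}$$

Third, we need Brauer's theorem [2]: if $A$ has spectrum $\sigma$, $A\mathbf 1=\mathbf 1$, and $q^T\mathbf 1=t\ge0$, then $(A+\mathbf 1q^T)/(1+t)$ has spectrum $\sigma_t$.

The *distance* between two multisets of $n$ complex numbers is the minimum, over all matchings, of the largest difference between matched numbers. We measure the failure of solvability by

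$$\begin{aligned}
\tau(\sigma)&:=\min\{t\ge0:\ \sigma_t\text{ is solvable}\},\\
d(\sigma)&:=\text{the distance from $\sigma$ to the nearest solvable list},\\
\delta_p(\sigma)&:=\min\{\|X-C\|_p:\ X\text{ has spectrum }\sigma,\ C\in\mathcal Z\},\qquad p\in\{2,F\}.
\end{aligned}$$

Some matrix $A$ with unit row and column sums has spectrum $\sigma$, and $A+tJ$ is positive for large $t$. By Brauer's theorem and the compactness of $\mathcal Z$, the values of $t$ for which $\sigma_t$ is solvable therefore form a closed half-line. The other minima are also attained. Moreover,

$$d(\sigma)\le\tau(\sigma),\qquad \delta_2(\sigma)\le\tau(\sigma).\tag{2.3}$$

Indeed, let $C\in\mathcal Z$ have spectrum $\sigma_t$. Then $|\lambda_j|\le1+t$, so $|\lambda_j-\lambda_j/(1+t)|\le t$. Also, $C+t(C-J)$ has spectrum $\sigma$, and (2.1) applies.

## 3. Rounding an approximate solution

We first remove the error in the column sums. We then give an identity that exchanges one fixed vector for another, and use it in an algorithm.

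### 3.1. Reformulation

For a stochastic matrix $D$ and any matrix $X$, define

$$\operatorname{res}(D,X):=\big(\|D-X\|_F^2+\|D^T\mathbf 1-\mathbf 1\|_2^2\big)^{1/2}.$$

With $D=Z\odot Z$ and $X=Q(\Lambda+U)Q^T$, this equals $\|H(Z,Q,U)\|_F$. When $\sigma$ has nonreal members, the matrices $Q(\Lambda+U)Q^T$ do not exhaust those with spectrum $\sigma$ [8]. We allow every $X$ with that spectrum, as in [8, 12].

**Lemma 3.1.** *There is $C\in\mathcal Z$ such that $\|D-C\|_2$ and $\|X-C\|_2$ are both at most $2\operatorname{res}(D,X)$.*

*Proof.* Put $g=D^T\mathbf 1-\mathbf 1$ and $\beta=\max_jg_j$. Since $\mathbf 1^Tg=0$, we have $0\le\beta\le\|g\|_2$. The matrix

$$C=\frac{D+\mathbf 1(\beta\mathbf 1-g)^T/n}{1+\beta}$$

is doubly stochastic, and $D-C=\beta(C-J)+\mathbf 1g^T/n$. By (2.1), $\|D-C\|_2\le(1+n^{-1/2})\|g\|_2$. The bound on $\|X-C\|_2$ follows from the Cauchy–Schwarz inequality, because $1+(1+n^{-1/2})^2<4$. ∎

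It therefore suffices to consider pairs $(C,X)$ with $C\in\mathcal Z$.

### 3.2. Exchanging a fixed vector

The matrix $X$ has a fixed vector $v$. However small $X-C$ is, $v$ may be orthogonal to $\mathbf 1$, as happens for suitable $X$ near $C=I$. The following identity does not require the two vectors to be close.

**Lemma 3.2.** *Let $Cu=u$ and $Xv=v$, and let $y$ satisfy $y^Tu\ne0$ and $y^Tv\ne0$. Put $E=X-C$, $T=I-C$, and*

$$P_u=I-\frac{uy^T}{y^Tu},\qquad P_v=I-\frac{vy^T}{y^Tv},\qquad F=P_vEP_u+\frac{v\,y^TT}{y^Tv}.\tag{3.1}$$

*Then $Fu=0$, and $C+F$ has the same characteristic polynomial as $X$.*

*Proof.* Since $Tu=P_uu=0$, we have $Fu=0$ and $TP_u=T$. Let $A=I-X=T-E$. Then

$$P_vAP_u=P_vT-P_vEP_u=T-F=I-(C+F).$$

Both $P_u$ and $P_v$ project onto $\mathcal H=y^\perp$. Let $B$ be the restriction of $P_vA$ to $\mathcal H$. Since $Av=0$, the matrix $A$ is block triangular with respect to $\mathbb Rv\oplus\mathcal H$, with diagonal blocks $0$ and $B$. With respect to $\mathbb Ru\oplus\mathcal H$, the matrix $P_vAP_u$ is $0\oplus B$. Hence $A$ and $P_vAP_u$ have the same characteristic polynomial. ∎

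### 3.3. A rounding algorithm

To make $F$ small, we need a vector $y$ that is almost a left null vector of $T$ and is far from orthogonal to both $u$ and $v$. We obtain it by applying a resolvent to the bisector of $u$ and $v$. This is the familiar Abel mean of the powers of $C^T$, taken at the scale of the residual.

**Algorithm 3.3** (Rounding to a doubly stochastic matrix).

**Step 0.** *Given $C\in\mathcal Z$, a matrix $X$ whose spectrum is a list $\sigma$, and $\varepsilon>0$ with $\|X-C\|_2\le\varepsilon$, put $u=\mathbf 1/\sqrt n$ and $T=I-C$.*

**Step 1.** *Find a unit vector $v$ with $Xv=v$ and $u^Tv\ge0$.*

**Step 2.** *Solve $(3\varepsilon I+T)^Ty=3\varepsilon(u+v)$.*

**Step 3.** *Form $F$ by (3.1), and put $Y=C+(I-uu^T)F$.*

**Step 4.** *Put $t=n\max\{0,-\min_{i,j}Y_{ij}\}$, and return $\widehat C=(Y+tJ)/(1+t)$.*

Three comments are in order.

- One may take $\varepsilon=\|X-C\|_F$ when $X\neq C$.
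- The work consists of one null vector, one linear system, and rank-one updates. It takes $O(n^3)$ operations.
- All statements refer to exact arithmetic. The eigenvalues of $\widehat C$ may themselves be ill conditioned.

## 4. Error bounds

The estimate for Steps 1–3 holds for any contraction, and its constant does not depend on $n$.

**Lemma 4.1.** *Let $\|C\|_2\le1$ and $Cu=u$ with $\|u\|_2=1$. Let $X$ have the eigenvalue 1, and let $\|X-C\|_2\le\varepsilon$ with $\varepsilon>0$. Then Steps 1–3 are well defined. The matrix $Y$ has the same characteristic polynomial as $X$, satisfies $Yu=Y^Tu=u$, and obeys*

$$\|Y-C\|_p\le3\|X-C\|_p+4.5\,\varepsilon,\qquad p\in\{2,F\}.$$

*Proof.* From $u^TC^Tu=1$ and $\|C^Tu\|_2\le1$ we get $C^Tu=u$. Put $s=3\varepsilon$. For every $x$ we have $x^TTx\ge0$, and so

$$\|(sI+T)x\|_2^2\ge s^2\|x\|_2^2+\|Tx\|_2^2 .$$

Thus $R=s(sI+T)^{-1}$ exists, and

$$\|R\|_2\le1,\qquad\|RT\|_2=\|TR\|_2\le s,\qquad Ru=R^Tu=u .$$

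The equation $Xv=v$ says that $Tv=Ev$. Hence

$$v-Rv=s^{-1}RTv=s^{-1}REv,\tag{4.1}$$

which gives $\|v-Rv\|_2\le1/3$. Let $\gamma=u^Tv\ge0$. Since $y=R^T(u+v)$, we obtain

$$y^Tu=1+\gamma,\qquad y^Tv=\gamma+v^TRv\ge\tfrac23,\qquad\|y\|_2^2\le2(1+\gamma),$$

and $\|y^TT\|_2=\|v^TRT\|_2\le3\varepsilon$. In particular, Lemma 3.2 applies. By (2.2),

$$\|P_u\|_2\|P_v\|_2=\frac{\|y\|_2^2}{(y^Tu)(y^Tv)}\le3 .$$

The second term of $F$ has rank at most one and norm at most $4.5\varepsilon$. As $I-uu^T$ is an orthogonal projection, the stated bound follows.

The equalities $Yu=Y^Tu=u$ follow from $Fu=0$ and $Cu=C^Tu=u$. In an orthonormal basis beginning with $u$, the matrices $Y$ and $C+F$ are block upper triangular with the same diagonal blocks. Lemma 3.2 now gives the claim about the characteristic polynomial. ∎

We can now answer the question of section 1.

**Theorem 4.2.** *Algorithm 3.3 returns a doubly stochastic matrix $\widehat C$ with spectrum $\sigma_t$, where*

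$$t\le n\max\Big\{0,\ 7.5\,\varepsilon-\min_{i,j}C_{ij}\Big\},\qquad\|\widehat C-C\|_2\le7.5\,\varepsilon+t .$$

*Consequently, every list $\sigma$ satisfies*

$$\max\{d(\sigma),\delta_2(\sigma)\}\le\tau(\sigma)\le7.5\,n\,\delta_2(\sigma)\le7.5\,n\,\delta_F(\sigma).\tag{4.2}$$

*Proof.* By Lemma 4.1, $Y$ has spectrum $\sigma$ and unit row and column sums, and $|Y_{ij}-C_{ij}|\le\|Y-C\|_2\le7.5\varepsilon$. This gives the bound on $t$. Step 4 makes $\widehat C$ nonnegative, and its spectrum is $\sigma_t$ by Brauer's theorem. The distance bound follows from (2.1) and

$$(1+t)(\widehat C-C)=Y-C+t(J-C).$$

For (4.2), apply the algorithm to a pair attaining $\delta_2(\sigma)$ and use (2.3). The case $\delta_2(\sigma)=0$ is trivial. ∎

**Corollary 4.3.** *Let $D$ be stochastic, let the spectrum of $X$ be a list $\sigma$, and put $r=\operatorname{res}(D,X)$.*

*(i) For some $t\le15nr$, there is $\widehat C\in\mathcal Z$ with spectrum $\sigma_t$ and $\|\widehat C-D\|_2\le(15n+17)r$.*

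*(ii) If every entry of $D$ is at least $17r$, there is $\widehat C\in\mathcal Z$ with spectrum exactly $\sigma$ and $\|\widehat C-D\|_2\le17r$.*

*Proof.* If $r=0$, take $\widehat C=D$. Otherwise take $C$ from Lemma 3.1 and apply Theorem 4.2 with $\varepsilon=2r$. In case (ii), every entry of $C$ is at least $15r$, so $t=0$. ∎

*Remark 4.4.* The contraction can be paid for in advance. Fix $t>0$ and run a least squares method on $\sigma'=\{1,(1+t)\lambda_2,\dots,(1+t)\lambda_n\}$. Since $\sigma'_t=\sigma$, any point with residual at most $t/(15n)$ yields an exact solution for $\sigma$. One uses this value of $t$ in Step 4.

## 5. Stochastic matrices and prescribed entries

For the stochastic inverse eigenvalue problem, as treated in [8, 14], Lemma 3.2 gives a smaller loss when used in a different norm.

**Theorem 5.1.** *Let $C$ be stochastic, and let the spectrum of $X$ be a list $\sigma$. Then $\sigma_t$ is the spectrum of a stochastic matrix for every $t\ge14\sqrt n\,\|X-C\|_F$.*

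*Proof.* Define $\|M\|_*=\sum_j\max_i|M_{ij}|$. The triangle and Cauchy–Schwarz inequalities give

$$\|M\|_\infty\le\|M\|_*\le\sqrt n\,\|M\|_F,\qquad\|AMB\|_*\le\|A\|_\infty\|M\|_*\|B\|_\infty .$$

We may assume that $E=X-C\ne0$. Put $T=I-C$ and $s=3\|E\|_\infty$. The matrix

$$R=s(sI+T)^{-1}=\sum_{j\ge0}\frac{s}{(1+s)^{j+1}}C^j$$

is stochastic. Scale a fixed vector $v$ of $X$ so that $v_i=\|v\|_\infty=1$ for some $i$. Take $u=\mathbf 1$ and $y^T=\mathbf e_i^TR$.

Then $y^Tu=\|y\|_1=1$, and the identity (4.1) gives $y^Tv\ge2/3$. Hence $\|P_u\|_\infty\le2$ and $\|P_v\|_\infty\le5/2$. Also, $T^Ty=s(\mathbf e_i-y)$ has 1-norm at most $2s$. The matrix $F$ of (3.1) therefore satisfies

$$\|F\|_*\le5\|E\|_*+3s\le14\|E\|_*\le t .$$

Choose $q$ with $q_j\ge\max_l|F_{lj}|$ for all $j$ and $q^T\mathbf 1=t$. Then $(C+F+\mathbf 1q^T)/(1+t)$ is stochastic. Its spectrum is $\sigma_t$ by Lemma 3.2 and Brauer's theorem. ∎

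In the model with prescribed entries [13, section 5], each iterate defines a stochastic matrix $D$ that has those entries, and the residual is again $r=\operatorname{res}(D,X)$. Corollary 4.3 gives a doubly stochastic matrix that matches the eigenvalues to within $15nr$ and the prescribed entries to within $(15n+17)r$.

If the entries must be kept exactly, no linear bound holds in general. To see this, prescribe all off-diagonal entries of the matrix $D$ in Example 6.1 below. Then $D$ is the only admissible matrix.

## 6. Extremal examples

We now show that the orders in Theorems 4.2 and 5.1 cannot be improved. The examples are exact, and no computation is used in the proofs.

### 6.1. Matrices with a long Jordan block

The matrices $C_\theta$ below are modeled on those of Mehta and Schulman [5]. Let $n\ge4$, $N=N_{n-1}$, $\alpha=1/(n+\sqrt n)$, and

$$V=\begin{bmatrix}I_{n-1}-\alpha\mathbf 1\mathbf 1^T\\-n^{-1/2}\mathbf 1^T\end{bmatrix}\in\mathbb R^{n\times(n-1)} .$$

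The identities $\alpha(n-1)=1-n^{-1/2}$ and $\alpha(1+n^{-1/2})=1/n$ give $V^T\mathbf 1=0$ and $V^TV=I$. So $J+VMV^T$ has unit row and column sums for every $M$. Its spectrum consists of 1 and the eigenvalues of $M$.

The row and column sums of $N$ are at most 1, and its entries sum to $n-2$. Hence the entries of the leading block of $VNV^T$ are at least

$$-2\alpha+\alpha^2(n-2)=-1/n-\alpha^2 .$$

The last diagonal entry is $(n-2)/n$. The other entries of the last row and column are at least

$$-n^{-1/2}\big(1-\alpha(n-2)\big)=-1/n-\alpha n^{-1/2}.$$

It follows that, for $\theta\ge0$, the matrix $C_\theta:=J+\theta VNV^T$ satisfies

$$(C_\theta)_{ij}\ge\frac{1-\theta(1+n^{-1/2})}{n}.\tag{6.1}$$

*Example 6.1.* Let $\sigma=\{1,0,\dots,0\}$ and $X=C_{1/2}$. By the Schur decomposition, $X$ has the form $Q(\Lambda+U)Q^T$. For $0<\varepsilon<1/(4n)$, (6.1) shows that

$$D=X+\varepsilon V\mathbf e_{n-1}\mathbf e_1^TV^T$$

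is positive and doubly stochastic. We have $\operatorname{res}(D,X)=\varepsilon$. The eigenvalues of $D$ other than 1 solve $z^{n-1}=2^{2-n}\varepsilon$, so they have modulus $\frac12(2\varepsilon)^{1/(n-1)}$. For $n=100$ and $\varepsilon=10^{-12}$, this exceeds $0.38$.

**Theorem 6.2.** *For every $n\ge4$ there are $C\in\mathcal Z$ and $X\ne C$ with the following property. The spectrum of $X$ is a list whose distance from the spectrum of every nonnegative $n\times n$ matrix is at least*

$$\frac n{720}\|X-C\|_2\ \ge\ \frac{\sqrt n}{720}\|X-C\|_F .$$

*Proof.* Put

$$k=\lfloor\sqrt n\rfloor,\qquad\theta=\frac1{1+n^{-1/2}},\qquad\varepsilon=\frac2{k(n-k)\theta^{k-1}},\qquad\rho=\Big(\frac2{n-k}\Big)^{1/k}.$$

We have $2\le k\le n/2$, $\theta^{k-1}\ge1/e$, and $2\le n-k\le k^2+k\le2^{k+1}$. Hence $n\varepsilon\le4e/k$ and $1/2\le\rho\le1$.

Let $C=C_\theta$, which is doubly stochastic by (6.1). Let

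$$M=\theta N-\varepsilon(N^T)^{k-1},\qquad X=J+VMV^T .$$

Then $\|X-C\|_2=\varepsilon$. A closed walk of length $k$ in the digraph of $M$ uses exactly one of the $n-k$ negative entries. Therefore

$$\operatorname{tr}X^k=1-k(n-k)\theta^{k-1}\varepsilon=-1 .$$

The positive vector with entries $x_i=(\rho/\theta)^i$ satisfies

$$\sum_j|M_{ij}|x_j\le(\rho+\varepsilon\theta^{k-1}\rho^{1-k})x_i=\rho(1+1/k)x_i .$$

So the eigenvalues of $M$ have modulus at most $\rho(1+1/k)$. If each eigenvalue of $X$ moves by at most $\rho/(33k)$, the sum of the $k$th powers changes by at most

$$\frac\rho{33}\Big[(1+1/k)^{k-1}+(n-1)\rho^{k-1}(1+2/k)^{k-1}\Big]\le\frac{e+4e^2}{33}<1 .$$

The new sum has negative real part, which is impossible for the spectrum of a nonnegative matrix. Finally, $\rho/(33k)\ge n\varepsilon/(264e)\ge n\varepsilon/720$. ∎

Thus Theorem 4.2 has optimal order in the spectral norm, and Theorem 5.1 has optimal order in the Frobenius norm. This remains so if the eigenvalues may be moved in arbitrary directions.

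### 6.2. Matrices near a permutation

To reach the order $n$ in the Frobenius norm, we concentrate the perturbation on a few rows and use a long cycle to make the remaining states rigid. Individual eigenvalues near a permutation matrix are studied in [11]. We need several eigenvalues at once. The second half of the next lemma is the classical first-order expansion at a semisimple eigenvalue [4, Chapter II].

**Lemma 6.3.** *Let $P$ be a permutation matrix and let $\eta_\ell\downarrow0$. Suppose that the spectrum of $A_\ell\in\mathcal Z$ is at distance $O(\eta_\ell)$ from that of $P$. After passing to a subsequence and applying a permutation similarity, $(A_\ell-P)/\eta_\ell$ converges to a matrix $L$. This matrix has zero row and column sums, and $L_{ij}\ge0$ whenever $P_{ij}=0$.*

*Let the columns of $W$ be a basis of the eigenspace of $P$ for a real eigenvalue $\omega$. Then the eigenvalues of $A_\ell$ that tend to $\omega$ are $\omega+\eta_\ell\mu+o(\eta_\ell)$, where $\mu$ runs through the spectrum of*

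$$G=(W^TW)^{-1}W^TLW .$$

*Proof.* By Schur's inequality,

$$\sum_i\max_j(A_\ell)_{ij}\ge\|A_\ell\|_F^2\ge\sum_j|\lambda_j(A_\ell)|^2\ge n-O(\eta_\ell).$$

So every row has an entry $1-O(\eta_\ell)$. For large $\ell$ these entries lie in different columns. Along a subsequence, $A_\ell=P'+O(\eta_\ell)$ for a fixed permutation matrix $P'$. It has the spectrum of $P$, and hence the same cycle lengths, so we may take $P'=P$. A further subsequence gives $L$, and its stated properties pass to the limit.

Extend the columns of $W$ by a basis of their orthogonal complement. Since $P$ is orthogonal, it becomes $\omega I_h\oplus P_2$ with $\omega I-P_2$ nonsingular. The leading block of $L$ becomes $G$. Dividing the first $h$ rows by $\eta_\ell$ shows that

$$\eta_\ell^{-h}\det\big((\omega+\eta_\ell z)I-A_\ell\big)\longrightarrow\det(\omega I-P_2)\det(zI-G)$$

locally uniformly in $z$. Hurwitz's theorem completes the proof. ∎

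The first application lies within the model (1.1).

**Theorem 6.4.** *Let $n\ge3$ be odd. For each $\varepsilon>0$ there are a list $\sigma^\varepsilon$ and a point with $Z\odot Z\in\mathcal Z$ and $\|H(Z,Q,U)\|_F=\varepsilon$, such that*

$$\liminf_{\varepsilon\to0}\frac{\tau(\sigma^\varepsilon)}\varepsilon\ge\frac n2 .$$

*Proof.* Put $m=n-2$, $P=\Gamma_2\oplus\Gamma_m$, and $w=(\mathbf e_1-\mathbf e_2)/\sqrt2$. Since $m$ is odd, $-1$ is a simple eigenvalue of $P$, with eigenvector $w$. Let $\sigma^\varepsilon$ be the spectrum of $X=P-\varepsilon ww^T$. This matrix is normal, so $X=Q\Lambda Q^T$ for some orthogonal $Q$. The point $(P,Q,0)$ has residual $\varepsilon$.

Let $\kappa$ be the lower limit, which is finite by Theorem 4.2. Choose a sequence $\varepsilon_\ell\downarrow0$ attaining it. Put $t_\ell=\tau(\sigma^{\varepsilon_\ell})$, and let $A_\ell\in\mathcal Z$ have spectrum $(\sigma^{\varepsilon_\ell})_{t_\ell}$. The eigenvalues of $A_\ell$ that tend to $\pm1$ are

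$$1,\qquad1-\kappa\varepsilon_\ell+o(\varepsilon_\ell),\qquad-1+(\kappa-1)\varepsilon_\ell+o(\varepsilon_\ell).$$

Apply Lemma 6.3 with $\eta_\ell=\varepsilon_\ell$. Let $-\phi$ be the sum of the entries in the leading $2\times2$ block of $L$. Since all row and column sums vanish, the trailing $m\times m$ block also has sum $-\phi$.

At $\omega=1$, take the indicator vectors of the two cycles as the columns of $W$. The trace of $G$ gives $\kappa=\phi/2+\phi/m$, that is, $\phi/2=m\kappa/n$. At $\omega=-1$ we get

$$\kappa-1=w^TLw=L_{11}+L_{22}+\phi/2\ge m\kappa/n .$$

Hence $\kappa\ge n/2$. ∎

One might hope to save a power of $n$ by moving the eigenvalues in some way other than by contraction. The next lemma allows us to rule this out for the full isospectral set.

**Lemma 6.5.** *Let $G$ have order $k+1$ and nonnegative off-diagonal entries. Suppose that $G\mathbf 1=0$ and $(1,\dots,1,m)G=0$, where $m>0$. Put $p(z)=\det(zI-G)/z$. Then there is a real number $z_0$ with*

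$$p(z_0)\le\frac k{k+m}\,p(0).$$

*Proof.* Write

$$G=\begin{bmatrix}G_1&-G_1\mathbf 1\\b^T&-b^T\mathbf 1\end{bmatrix},\qquad b\ge0,\qquad mb^T=-\mathbf 1^TG_1 .$$

Let $\chi(z)$ and $B(z)$ be the determinant and the adjugate of $zI-G_1$. Adding all other columns of $zI-G$ to the last one gives

$$p(z)=\chi(z)+b^TB(z)\mathbf 1 .$$

By Perron–Frobenius theory, $G_1$ has a real eigenvalue $z_0$ such that every eigenvalue of every principal submatrix has real part at most $z_0$. Since $G_1\mathbf 1\le0$, we have $z_0\le0$.

Each principal minor of $zI-G_1$ is a real monic polynomial whose roots have real part at most $z_0$. It is therefore nondecreasing on $[z_0,\infty)$. The entry $B(z)_{ij}$ is a sum over the simple paths from $i$ to $j$. Each term is the product of the off-diagonal entries of $G_1$ along the path, times the principal minor on the unvisited indices. Thus every entry of $B(z)$ is nondecreasing on $[z_0,\infty)$, and

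$$p(z_0)=b^TB(z_0)\mathbf 1\le b^TB(0)\mathbf 1=\frac1m\mathbf 1^T(-G_1)B(0)\mathbf 1=\frac km\chi(0).$$

The same computation gives $p(0)=(1+k/m)\chi(0)$, and the claim follows. ∎

**Theorem 6.6.** *For every $n\ge16$ there is an unsolvable list $\sigma$ with*

$$d(\sigma)\ge\frac n{44\,(2+\ln n)^3}\,\delta_F(\sigma).$$

*Proof.* Let $k$ be the least even integer with $k\ge\ln n$. Then $4k\le n$. Put $m=n-k$ and $\beta=4k/n\le1$. For $0<\eta\le1$, define

$$C=\begin{bmatrix}(1-\eta)I_k+\eta N_k&\frac\eta m\mathbf e_k\mathbf 1^T\\[2pt]\frac\eta m\mathbf 1\mathbf e_1^T&(1-\frac\eta m)\Gamma_m\end{bmatrix}\in\mathcal Z,\qquad K=\begin{bmatrix}I_k&-\frac1m\mathbf 1\mathbf 1^T\end{bmatrix}\in\mathbb R^{k\times n},$$

and

$$X=C+\eta\begin{bmatrix}\frac1m\mathbf 1-\beta\mathbf e_k\\0\end{bmatrix}\mathbf e_1^TK .$$

Since $m\ge3n/4$, we have

$$\|X-C\|_F\le\eta\big(\beta+\sqrt k/m\big)\sqrt{1+1/m}\le2\beta\eta .\tag{6.2}$$

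We first find the spectrum $\sigma$ of $X$. Direct multiplication gives

$$KC=\big(I+\eta(N_k-I-\tfrac1m\mathbf 1\mathbf e_1^T)\big)K,\qquad KX=\big(I+\eta(N_k-I-\beta\mathbf e_k\mathbf e_1^T)\big)K .$$

The kernel of $K$ is spanned by $\mathbf 1$ and the vectors $(0,f)$ with $\mathbf 1^Tf=0$, and $X$ agrees with $C$ on it. So $\sigma$ consists of

- the number 1;
- the numbers $(1-\eta/m)\omega$ with $\omega^m=1$ and $\omega\ne1$;
- the numbers $1+\eta\mu_j$, where $\mu_1,\dots,\mu_k$ are the roots of $q(z)=(z+1)^k+\beta$.

Put $\rho=\beta^{1/k}\ge1/e$ and $\Delta=\rho/(2k^2)$. As $k$ is even, every real $z$ satisfies

$$q(z)\ge\beta,\qquad|z-\mu_j|\ge\rho\sin(\pi/k)\ge4k\Delta .\tag{6.3}$$

We claim that $d(\sigma)>\Delta\eta$ for all sufficiently small $\eta$. Suppose not. Then there are $\eta_\ell\downarrow0$ and $A_\ell\in\mathcal Z$ whose spectra are within $\Delta\eta_\ell$ of the corresponding lists. Apply Lemma 6.3 with $P=I_k\oplus\Gamma_m$ and $\omega=1$, taking the indicator vectors of the cycles as the columns of $W$.

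The resulting matrix $G$ satisfies the hypotheses of Lemma 6.5. Its spectrum is within $\Delta$ of $\{0,\mu_1,\dots,\mu_k\}$. By (6.3), its eigenvalue 0 cannot be matched with any $\mu_j$. Hence $p(z)=\prod_j(z-\mu_j')$ with $|\mu_j'-\mu_j|\le\Delta$.

This real monic polynomial has no real root, so it is positive on the real line. By (6.3), for every real $z$,

$$p(z)\ge\Big(1-\frac1{4k}\Big)^kq(z)\ge\frac34\beta=\frac{3k}n,\qquad p(0)\le\Big(1+\frac1{4k}\Big)^k(1+\beta)<3 .$$

These inequalities contradict Lemma 6.5, which proves the claim. Together with (6.2), it gives

$$\frac{d(\sigma)}{\delta_F(\sigma)}\ge\frac\Delta{2\beta}=\frac{\rho n}{16k^3}\ge\frac n{44\,(2+\ln n)^3}.\qquad∎$$

We do not claim that the matrices $X$ in Theorems 6.2 and 6.6 have the restricted form $Q(\Lambda+U)Q^T$ used in (1.1).

## 7. Concluding remarks

For a list containing 1, a least squares residual $r$ proves that the DSIEP becomes solvable after the other eigenvalues are divided by $1+15nr$. This holds however sensitive the eigenvalues are, and a nearby solution of the contracted problem is given by an explicit formula. The order $n$ is necessary for this contraction, while the order $\sqrt n$ is necessary and sufficient for stochastic matrices.

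Three questions remain. The largest ratio $d(\sigma)/\delta_F(\sigma)$ over unsolvable lists lies between constant multiples of $n/\log^3n$ and $n$, and we have not determined its exact order. We do not know the best constant in Lemma 4.1. It would also be useful to identify the patterns of prescribed entries that can be kept exactly without losing a linear bound.
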